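# A Sufficiently Regularized Newton Method Converges on $C^{2,1}$ Monotone Systems Without Projection or Linesearch

Claude

*Autonomous unpublished manuscript*

**Abstract** Globally convergent Newton methods for monotone equations supplement the Newton step with a projection, an extragradient step or a similar correction. We prove that no correction is needed when the mapping is monotone on the whole space and its second derivative is Lipschitz continuous on bounded sets. Suppose that a solution exists. Let the regularization parameter be a sufficiently large multiple of the square root of the residual, or of the length of the step, and let the Newton systems be solved accurately enough. Then the whole sequence of unit-step iterates converges to a solution (weakly, in Hilbert space). No nonsingularity, error bound or symmetry of the Jacobian is assumed. The residuals are summable and an ergodic gap decays as $O(N^{-3/2})$, which gives the classical rates of the Newton proximal extragradient method. The required multiple depends on smoothness constants and on the starting point, and it can be tuned by finitely many restarts. The results extend to monotone inclusions. The proof shows that the leading part of the linearization error cancels along the trajectory, although it is too large to be absorbed step by step.

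**Key Words** monotone equations, regularized Newton method, pseudo-transient continuation, monotone inclusions, global convergence, superlinear convergence.

## 1 INTRODUCTION

Let $\mathcal H$ be a real Hilbert space, for example $\Re^n$, and let $F:\mathcal H\to\mathcal H$ be monotone:
$$\langle F(x)-F(y),x-y\rangle\ge 0\quad\text{for all } x,y\in\mathcal H .$$
We study the equation
$$F(x)=0 \tag{1.1}$$
and, more generally, the inclusion
$$0\in F(x)+B(x), \tag{1.2}$$
where $B$ is maximal monotone. Taking for $B$ a normal cone gives variational inequalities and complementarity problems.

Two further assumptions hold throughout. The solution set $S$ is nonempty, and $F$ is twice differentiable with $\nabla^2F$ Lipschitz continuous on bounded sets. In $\Re^n$, every $C^3$ mapping has this smoothness. Second derivatives enter only the analysis.

The simplest Newton-type iteration that is always defined for (1.1) is
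$$x^{k+1}=x^k+d^k,\qquad (\nabla F(x^k)+\mu_kI)d^k=-F(x^k),\qquad \mu_k>0. \tag{1.3}$$
It is the linearly implicit Euler method for $\dot x=-F(x)$ with time step $1/\mu_k$, and is also known as pseudo-transient continuation [8]. To obtain the speed of Newton's method, one lets $\mu_k$ tend to zero. The results known to us for this regime fall into three groups.

- If $F$ is the gradient of a convex function, that function measures progress. Global results are then available for $\mu_k$ proportional to $\|d^k\|$ [15] or to a power of $\|F(x^k)\|$ [11, 4].

- For other mappings, the analysis of (1.3) relies on regularity. The theory in [8] requires a nonsingular Jacobian at the solution, and the local theory in [9] requires an error bound.

- For general monotone mappings, global convergence is obtained by changing the iteration. One adds a projection [16], an extragradient step [12], dual extrapolation [13, 10], an optimistic term [6], or a Tikhonov or anchoring term [5, 7].

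Our starting point is the method of Solodov and Svaiter [16]. It computes $d^k$ approximately, finds a point $y^k=x^k+\alpha_kd^k$ by a linesearch, and sets
$$x^{k+1}=x^k-\frac{\langle F(y^k),x^k-y^k\rangle}{\|F(y^k)\|^2}F(y^k).$$
This projection decreases the distance to every solution. In $\Re^n$ the whole sequence then converges, even if $F$ is only continuous. With $\mu_k=\gamma\|F(x^k)\|^{1/2}$, the order of convergence at a smooth nonsingular solution is at least $3/2$.

There is good reason to expect that such a correction is indispensable. Let
$$R^k=F(x^{k+1})-F(x^k)-\nabla F(x^k)d^k .$$
For (1.3) and $z\in S$, monotonicity gives
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\|d^k\|^2+\frac{2}{\mu_k}\langle R^k,x^{k+1}-z\rangle . \tag{1.4}$$
The estimate $R^k=O(\|d^k\|^2)$ yields a decrease only when $\mu_k$ is at least of the order of $\|x^k-z\|$. When $\mu_k$ is of the order of $\|d^k\|$, the bound on the error term is of first order in $\|d^k\|$, while the gain is of second order. Projection and extragradient steps remove the error term by moving along a true value of $F$.

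We show that (1.3) converges nevertheless. For example, take $\mu_k=\gamma\|F(x^k)\|^{1/2}$. Let $D>0$ bound the distance from $x^0$ to $S$. Let $L_1$ and $L_2$ be a bound and a Lipschitz constant for $\nabla^2F$ on the ball of radius $4D$ about $x^0$. If $\gamma^2$ exceeds an absolute constant times
$$L_1+L_2D+\|F(x^0)\|/D^2,$$
then the whole sequence converges weakly to a solution, and
$$\sum_k\|F(x^k)\|=O(\gamma^2D^2).$$
Under these conditions, both the linesearch and the projection can be deleted from the method of [16].

Theorem 2.1 is more general. It allows inexact steps, covers (1.2), and admits a range of regularization rules, including the cubic rule $\mu_k=M\|d^k\|$. It also gives the pointwise rate $O(1/N)$ and the ergodic rate $O(N^{-3/2})$ that Monteiro and Svaiter [12] obtained with an extragradient step. Theorem 2.3 shows that the constants need not be known if finitely many restarts are allowed.

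These rates are not the best possible among all algorithms. Faster, more elaborate schemes are given in [7, 17], and under higher smoothness in [19]. Our contribution concerns the Newton iteration itself. We know of no earlier global convergence theorem for it, with $\mu_k\to0$, on general smooth monotone problems without regularity.

The proof rests on two observations.

First, the error in (1.4) is governed by the curvature, along the path of the iterates, of the nonnegative function
$$\psi(x)=\langle F(x)-F(z),x-z\rangle .$$
Along a straight path this curvature is a difference of consecutive slopes, so it telescopes up to a third-order remainder. Bending of the path leaves an additional term. Nonnegativity of $\psi$ makes its cost quadratic in the change of direction (Lemma 2.3).

Second, the Taylor remainder of one step can be merged into the next Jacobian by moving the point at which that Jacobian is evaluated. The Jacobian at the new point is still positive semidefinite, and this bounds the total bending (Lemma 2.2).

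Some related ideas deserve mention. Cancellation of leading local errors is familiar from the effective order of Runge–Kutta methods [3]. Lemma 2.2 is a counterpart of the monotonicity of residuals in the exact proximal point method [2]. Additional smoothness is used to speed up second-order methods in [14, 4, 19].

## 2 THE ALGORITHM AND ITS CONVERGENCE

We state the method for (1.2). Together with $x^k$ it produces $b^k\in B(x^k)$, and the residual is $g^k=F(x^k)+b^k$. For (1.1), all $b^k$ vanish. The error criterion is the one used in [16].

**Algorithm 2.1** *Choose $x^0$, $b^0\in B(x^0)$, $M>0$, $\kappa\ge2$ and $\tau\ge0$; set $k:=0$.*

**Residual.** *Let $g^k=F(x^k)+b^k$, and stop if $g^k=0$. Otherwise put*
$$a_k=(\|g^k\|/M)^{1/2},\qquad \rho_k=\min\{1/2,\tau a_k\}.$$

**Newton step.** *Find $\mu_k>0$, $d^k$ and $b^{k+1}\in B(x^k+d^k)$ satisfying*
$$0=F(x^k)+b^{k+1}+(\nabla F(x^k)+\mu_kI)d^k+e^k,\qquad \|e^k\|\le\rho_k\mu_k\|d^k\|, \tag{2.1}$$
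$$M\|d^k\|\le\mu_k\le\kappa Ma_k. \tag{2.2}$$
*Put $x^{k+1}=x^k+d^k$, increase $k$ by one, and return to the residual step.*

We write
$$J_k=\nabla F(x^k),\qquad v^k=\mu_kd^k,\qquad \nu_k=\|v^k\| .$$
Equation (2.1) has the two equivalent forms
$$v^k+g^k+e^k+J_kd^k+(b^{k+1}-b^k)=0,\qquad g^{k+1}=-v^k+R^k-e^k. \tag{2.3}$$
Take the inner product of the first with $d^k$. Monotonicity of $F$ and $B$ gives
$$0\le\langle J_kd^k,d^k\rangle\le-\langle v^k+g^k+e^k,d^k\rangle,\qquad\text{and hence}\qquad \nu_k\le2\|g^k\| . \tag{2.4}$$

By (2.4), every $\mu_k\in[\sqrt2Ma_k,\kappa Ma_k]$ satisfies (2.2) automatically. For any $\mu_k>0$ the subproblem is maximal and strongly monotone, so it has an exact solution. Thus the algorithm is well defined, and for (1.1) it needs one linear system per iteration.

The rule $\mu_k=\gamma\|g^k\|^{1/2}$ corresponds to $M=\gamma^2/2$. The cubic rule $\mu_k=M\|d^k\|$ also satisfies (2.2), again by (2.4).

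If $d^k=0$, then $g^{k+1}=0$ by (2.3), and the algorithm stops. So whenever step $k\ge1$ is performed, we can define
$$\xi_k=\frac{\|v^k-v^{k-1}\|}{\nu_{k-1}} .$$
This number measures how much the path bends or changes speed.

Dividing $F$, $B$, $\mu_k$ and $e^k$ by $M$ leaves $x^k$, $a_k$ and $\xi_k$ unchanged. **In Lemmas 2.1–2.4 we therefore take $M=1$**, so that $a_k^2=\|g^k\|$. The notation $X\lesssim Y$ means $X\le CY$ for a constant $C$ that depends only on $\kappa$.

Let $\Omega$ be a closed ball, and let $\sigma\ge0$ and $\lambda\ge\tau$ satisfy
$$\|\nabla^2F(x)\|\le\sigma,\qquad \|\nabla^2F(x)-\nabla^2F(y)\|\le\lambda\|x-y\|\qquad (x,y\in\Omega).$$
We call step $i$ *admissible* if
$$\{x \mid \|x-x^i\|\le5\kappa^2a_i\}\subset\Omega \tag{2.5}$$
and
$$\|g^{i+1}+v^i\|\le\nu_i/2. \tag{2.6}$$

The first lemma collects elementary estimates.

**Lemma 2.1** *Every step satisfies*
$$\|d^i\|\le\mu_i\le\kappa a_i,\qquad \|d^i\|^2\le\nu_i\le\mu_i^2,\qquad \nu_i\le2a_i^2,\qquad \|e^i\|\le\lambda a_i\nu_i . \tag{2.7}$$
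*If (2.5) holds, then*
$$\|g^{i+1}+v^i\|\le(\sigma/2+\lambda a_i)\nu_i . \tag{2.8}$$
*If (2.6) holds, then*
$$\nu_i/2\le a_{i+1}^2\le 3\nu_i/2\le3a_i^2 . \tag{2.9}$$
*If steps $0,\dots,N-1$ are admissible, then*
$$\sum_{i=0}^{N}a_i^2\le2a_0^2+\frac94\kappa^2\sum_{i=0}^{N-1}\|d^i\|^2 . \tag{2.10}$$

**Proof.** Relations (2.7) follow from (2.1), (2.2) and (2.4). Under (2.5) we have $\|R^i\|\le\sigma\|d^i\|^2/2\le\sigma\nu_i/2$, so (2.3) gives (2.8). The triangle inequality and (2.7) give (2.9). Finally,
$$a_{i+1}^2\le\tfrac32\kappa a_i\|d^i\|\le\tfrac12a_i^2+\tfrac98\kappa^2\|d^i\|^2 ,$$
and summation gives (2.10). ■

The next lemma bounds the total bending.

**Lemma 2.2** *Suppose that $\sigma\le1/6$ and that steps $0,\dots,N-1$ are admissible. Then*
$$a_N+\sum_{i=1}^{N-1}a_i\xi_i^2\ \lesssim\ a_0+\lambda\sum_{i=0}^{N-1}a_i^2 .$$

**Proof.** Fix $i\le N-2$. Combining the two forms of (2.3), we get
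$$v^{i+1}-v^i+J_{i+1}d^{i+1}+R^i+(b^{i+2}-b^{i+1})+e^{i+1}-e^i=0. \tag{2.11}$$
Put
$$t=\frac{\mu_{i+1}}{\mu_i},\qquad \delta=td^{i+1}-d^i=\frac{v^{i+1}-v^i}{\mu_i},\qquad w=t\Big(d^i-\frac t2d^{i+1}\Big).$$
By (2.7) and (2.9), $\nu_{i+1}\le3\nu_i$ and $t\le\kappa a_{i+1}/\sqrt{\nu_i}\le\frac54\kappa$. Therefore $\|td^{i+1}\|\le3\|d^i\|$, and
$$\|w\|\le\tfrac{25}{8}\kappa\|d^i\|,\qquad \|\delta\|^2=\xi_{i+1}^2\|d^i\|^2\le\xi_{i+1}^2\nu_i .$$
In particular $x^{i+1}+w\in\Omega$, by (2.5).

Let $K=\nabla^2F(x^{i+1})$. This is a symmetric bilinear map, so
$$\tfrac12K[d^i,d^i]=\tfrac12K[\delta,\delta]+K[w,d^{i+1}] .$$
Taylor's formula gives
$$\|R^i-\tfrac12K[d^i,d^i]\|\le\tfrac13\lambda\|d^i\|^3$$
and
$$\|\nabla F(x^{i+1}+w)d^{i+1}-J_{i+1}d^{i+1}-K[w,d^{i+1}]\|\le\tfrac12\lambda\|w\|^2\|d^{i+1}\| .$$
By (2.7) and (2.9), both right-hand sides are $\lesssim\lambda a_i\nu_i$, and so are $\|e^i\|$ and $\|e^{i+1}\|$. Hence (2.11) becomes
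$$v^{i+1}-v^i+\nabla F(x^{i+1}+w)d^{i+1}+(b^{i+2}-b^{i+1})=-\tfrac12K[\delta,\delta]+\varepsilon^i,\qquad \|\varepsilon^i\|\lesssim\lambda a_i\nu_i .$$

Take the inner product with $2v^{i+1}=2\mu_{i+1}d^{i+1}$. The Jacobian term and the term containing $b^{i+2}-b^{i+1}$ contribute nonnegative amounts, by monotonicity. Using $\nu_{i+1}\le3\nu_i$, we obtain
$$\nu_{i+1}^2-\nu_i^2+\xi_{i+1}^2\nu_i^2\le\nu_i^2\,(3\sigma\xi_{i+1}^2+C\lambda a_i),$$
where $C$ depends only on $\kappa$. Since $3\sigma\le1/2$,
$$\nu_{i+1}^2\le\nu_i^2\big(1-\tfrac12\xi_{i+1}^2+C\lambda a_i\big).$$
Take fourth roots, and use $(1+s)^{1/4}\le1+s/4$ for $s\ge-1$ together with $\sqrt{\nu_i}\le\sqrt2a_i$. This gives
$$\sqrt{\nu_{i+1}}+\tfrac18\sqrt{\nu_i}\,\xi_{i+1}^2\le\sqrt{\nu_i}+C\lambda a_i^2 .$$
Sum over $i=0,\dots,N-2$. The assertion follows because $a_{i+1}\lesssim\sqrt{\nu_i}$ and $\sqrt{\nu_0}\lesssim a_0$. ■

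The following estimate takes over the role of the projection step. It applies to a block of iterations.

**Lemma 2.3** *Suppose that steps $0,\dots,N-1$ are admissible. Let $\zeta\in F(z)+B(z)$, and let $\|x-z\|\le r$ for all $x\in\Omega$. Then, for $0\le k<N$,*
$$\begin{aligned}
&\|x^N-z\|^2-\|x^k-z\|^2+\sum_{i=k}^{N-1}\Big(\|d^i\|^2+\frac2{\mu_i}\langle\zeta,x^{i+1}-z\rangle\Big)\\
&\qquad\lesssim\ \sum_{i=k}^{N-1}\Big(\sigma+\lambda r+\frac{a_i}r\Big)a_i^2+(1+\sigma)\,r\Big(a_k+a_N+\sum_{k<i<N}a_i\xi_i^2\Big).
\end{aligned} \tag{2.12}$$

**Proof.** Put $\Gamma=\sigma+\lambda r$ and
$$\psi(x)=\langle F(x)-F(z),x-z\rangle .$$
Then $\psi\ge0$ on $\mathcal H$, and
$$\begin{aligned}
\psi'(x)[y]&=\langle\nabla F(x)y,x-z\rangle+\langle F(x)-F(z),y\rangle,\\
\psi''(x)[y,y]&=\langle\nabla^2F(x)[y,y],x-z\rangle+2\langle\nabla F(x)y,y\rangle .
\end{aligned}$$
Consequently, for $x,x'\in\Omega$,
$$\psi''(x)[y,y]\le\sigma r\|y\|^2+2\langle\nabla F(x)y,y\rangle, \tag{2.13}$$
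$$|\psi''(x)[y,y]-\psi''(x')[y,y]|\le3\Gamma\|x-x'\|\,\|y\|^2 . \tag{2.14}$$
Note also that (2.5) implies $a_i\le r$ for $i<N$.

*Reduction to a scalar sum.* Let $T_i=\psi(x^i)+\psi'(x^i)[d^i]$. Since $\zeta-F(z)\in B(z)$, equation (2.1) and monotonicity of $B$ give
$$\begin{aligned}
-\langle v^i+e^i+\zeta,x^{i+1}-z\rangle&\ge\langle F(x^i)+J_id^i-F(z),x^{i+1}-z\rangle\\
&=T_i+\langle J_id^i,d^i\rangle\ \ge\ T_i .
\end{aligned}$$
Moreover,
$$2\langle d^i,x^{i+1}-z\rangle=\|x^{i+1}-z\|^2-\|x^i-z\|^2+\|d^i\|^2,$$
and $\|e^i\|/\mu_i\le\kappa\lambda a_i^2$. Hence the left-hand side of (2.12) is at most
$$\sum_{i=k}^{N-1}\Big(-\frac{2T_i}{\mu_i}+2\kappa\lambda ra_i^2\Big). \tag{2.15}$$

*A telescoping term.* For $k\le i\le N$, define a vector $p^i$ and a number $\chi_i$ as follows. If $k<i<N$ and $\xi_i\le1/2$, let
$$p^i=d^i/\|d^i\|,\qquad \chi_i=2\xi_i .$$
In all other cases let $p^i=0$ and $\chi_i=1$.

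In the first case $\nu_i\ge\nu_{i-1}/2\ge a_i^2/3$, by (2.9). Therefore
$$p^i\ne0\quad\Longrightarrow\quad \|d^i\|\ge\frac{a_i}{3\kappa}\quad\text{and}\quad a_{i+1}^2\ge\frac{a_i^2}6 . \tag{2.16}$$
Let $s_i=\psi'(x^i)[p^i]$, so that $s_k=s_N=0$. We shall prove that, for $k\le i<N$,
$$-\frac{T_i}{\mu_i}-(s_{i+1}-s_i)\ \lesssim\ \Big(\Gamma+\frac{a_i}r\Big)a_i^2+(1+\sigma)\,r\,(a_i\chi_i^2+a_{i+1}\chi_{i+1}^2). \tag{2.17}$$
Since $\chi_i\le2\xi_i$ for $k<i<N$, summing (2.17) and using (2.15) will prove the lemma.

*Use of nonnegativity.* Fix $i$. Write
$$d=d^i,\qquad \mu=\mu_i,\qquad x^+=x^{i+1},\qquad Q(y)=\psi''(x^+)[y,y],\qquad u=\mu(p^{i+1}-p^i).$$
We have $\mu p^i=\beta d$, where $\beta=\mu/\|d\|\ge1$ if $p^i\neq0$, and $\beta=0$ otherwise.

By (2.14), the expansions
$$\psi(x^i)\approx\psi(x^+)-\psi'(x^+)[d]+\tfrac12Q(d),\qquad \psi'(x^i)[d]\approx\psi'(x^+)[d]-Q(d)$$
have errors at most $\frac12\Gamma\|d\|^3$ and $\frac32\Gamma\|d\|^3$, respectively. Since $\|d\|\le\mu$ and $\beta\|d\|\le\mu$, it follows that
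$$T_i+\mu(s_{i+1}-s_i)\ \ge\ \psi(x^+)+\psi'(x^+)[u]+\big(\beta-\tfrac12\big)Q(d)-4\Gamma\mu^3 . \tag{2.18}$$

Let $w=\sqrt{2\beta-1}\,d$ if $p^i\ne0$, and $w=0$ otherwise. Then $\|u\|\le2\mu$ and $\|w\|\le\sqrt2\mu$, so both points $x^++u\pm w$ lie in $\Omega$. Average the two inequalities $\psi(x^++u\pm w)\ge0$ and expand at $x^+$, using (2.14). With an absolute constant $C$, this yields
$$\psi(x^+)+\psi'(x^+)[u]+\tfrac12Q(u)+\tfrac12Q(w)\ge-C\Gamma\mu^3 .$$
If $p^i\ne0$, then $\frac12Q(w)=(\beta-\frac12)Q(d)$. Comparing with (2.18), we obtain
$$-\frac{T_i}{\mu}-(s_{i+1}-s_i)\le\frac{Q(u)+Q(\tilde d)}{2\mu}+(C+4)\Gamma\mu^2, \tag{2.19}$$
where $\tilde d=0$ if $p^i\ne0$, and $\tilde d=d$ if $p^i=0$. We now estimate $Q(u)$ and $Q(\tilde d)$ by (2.13), treating its two terms in turn.

*The first term of (2.13).* If $p^i=0$, then $\chi_i=1$, and both $\|u\|$ and $\|\tilde d\|$ are at most $\mu$.

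If $p^i\ne0$, then $\mu\lesssim a_{i+1}$ by (2.16), and $\|p^{i+1}-p^i\|\le\chi_{i+1}$. The last inequality is obvious when $p^{i+1}=0$. Otherwise it follows from
$$\Big\|\frac{v^{i+1}}{\nu_{i+1}}-\frac{v^i}{\nu_i}\Big\|\le\frac{2\|v^{i+1}-v^i\|}{\nu_i}.$$
In both cases,
$$\frac{\|u\|^2+\|\tilde d\|^2}{\mu}\lesssim a_i\chi_i^2+a_{i+1}\chi_{i+1}^2 . \tag{2.20}$$

*The second term of (2.13).* Let $p^j\ne0$. By (2.7)–(2.9) and $a_{j-1},a_j\le r$,
$$\|v^j+g^j+e^j\|\le\|v^j-v^{j-1}\|+\|g^j+v^{j-1}\|+\|e^j\|\lesssim(\chi_j+\Gamma)a_j^2 .$$
Together with (2.4) and (2.16), this gives
$$\langle J_jp^j,p^j\rangle\lesssim(\chi_j+\Gamma)a_j .$$
The same bound holds trivially when $p^j=0$.

The quadratic form of $J_{i+1}$ is nonnegative, $\|J_{i+1}-J_i\|\le\sigma\mu$, and $a_{i+1}\lesssim a_i$. Hence
$$\begin{aligned}
\frac{\langle J_{i+1}u,u\rangle}{\mu}&\le2\mu\big(\langle J_{i+1}p^{i+1},p^{i+1}\rangle+\langle J_ip^i,p^i\rangle+\sigma\mu\big)\\
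&\lesssim a_i(a_i\chi_i+a_{i+1}\chi_{i+1})+\Gamma a_i^2 .
\end{aligned} \tag{2.21}$$
Next, (2.4) gives $\langle J_id,d\rangle\le4a_i^2\|d\|$. Since $\tilde d\ne0$ only when $\chi_i=1$, we get
$$\frac{\langle J_{i+1}\tilde d,\tilde d\rangle}{\mu}\lesssim a_i^2\chi_i+\sigma a_i^2 . \tag{2.22}$$
Finally, for $j\in\{i,i+1\}$,
$$a_ia_j\chi_j\le\frac{a_i^2a_j}{2r}+\frac r2a_j\chi_j^2\lesssim\frac{a_i^3}{r}+ra_j\chi_j^2 .$$
Inserting this and (2.20)–(2.22) into (2.19) proves (2.17). ■

Lemma 2.3 does not require $\sigma$ or $\lambda$ to be small. It gives the following convergence criterion.

**Lemma 2.4** *Suppose that the algorithm performs infinitely many steps, that all of them are admissible, and that*
$$\sum_i a_i^2<\infty,\qquad \sum_i a_i\xi_i^2<\infty .$$
*Then $\{x^k\}$ converges weakly to a point of $S$.*

**Proof.** The sequence lies in $\Omega$, so it is bounded. Let $z\in S$, and apply Lemma 2.3 with $\zeta=0$. The right-hand side of (2.12) tends to zero as $k\to\infty$, uniformly in $N>k$. Thus
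$$\limsup_{N\to\infty}\|x^N-z\|\le\liminf_{k\to\infty}\|x^k-z\|,$$
and $\|x^k-z\|$ converges.

We finish with standard facts, all found in [1]. The sum $F+B$ is maximal monotone, because $F$ is continuous, monotone and defined everywhere. Its graph is therefore sequentially closed for weak convergence of points and strong convergence of values. Since $g^k\to0$, every weak cluster point of $\{x^k\}$ lies in $S$. By Opial's lemma, a sequence whose weak cluster points lie in $S$, and whose distance to each point of $S$ converges, is weakly convergent. ■

We can now prove the main result.

**Theorem 2.1** *For every $\kappa\ge2$ there is a constant $c\in(0,1)$, depending only on $\kappa$, with the following property. Let $x^*\in S$ and $D>0$ satisfy $\|x^0-x^*\|\le D$. On the closed ball of radius $4D$ about $x^0$, let $\nabla^2F$ be bounded by $L_1$ and Lipschitz continuous with constant $L_2$. Suppose that*
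$$L_1+L_2D\le cM,\qquad \|g^0\|\le c^2MD^2,\qquad \tau D\le c . \tag{2.23}$$
*Then every sequence generated by Algorithm 2.1 either stops at a solution or converges weakly to a solution. It satisfies $\|x^k-x^*\|\le2D$ for all $k$, and*
$$\sum_k\|g^k\|\le7\kappa^2MD^2 . \tag{2.24}$$
*In particular, after $N\ge1$ steps, $\min_{k\le N}\|g^k\|\le7\kappa^2MD^2/(N+1)$.*

*Moreover, the average*
$$\hat x^N=\Big(\sum_{i<N}\mu_i^{-1}\Big)^{-1}\sum_{i<N}\mu_i^{-1}x^{i+1}$$
*satisfies*
$$\langle\zeta,\hat x^N-z\rangle\le\frac{2\kappa^2MD^3}{N^{3/2}}\qquad\text{whenever }\|z-x^0\|\le D,\ \ \zeta\in F(z)+B(z). \tag{2.25}$$

**Proof.** Normalize to $M=1$. Let $\Omega$ be the ball in the statement, and put $\sigma=L_1$ and $\lambda=\max\{L_2,\tau\}$. Then
$$\sigma\le c,\qquad \lambda D\le c,\qquad a_0\le cD .$$
We shall impose three smallness conditions on $c$, each involving only $\kappa$. The first is $5\kappa^2\sqrt c\le1$, which implies $c\le1/400$.

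We prove by induction that every iterate satisfies
$$\|x^i-x^*\|\le2D,\qquad a_i\le\sqrt c\,D . \tag{2.26}$$
This is clear for $i=0$. Suppose that $N\ge1$ steps have been performed and that (2.26) holds for $i<N$.

For these indices $\|x^i-x^0\|\le3D$ and $5\kappa^2a_i\le D$, which gives (2.5). Also $\sigma/2+\lambda a_i\le3c/2\le1/2$, so (2.8) gives (2.6). Thus steps $0,\dots,N-1$ are admissible.

Put
$$A=\sum_{i=0}^Na_i^2,\qquad P=\sum_{i=0}^{N-1}\|d^i\|^2 .$$
Lemma 2.2 gives
$$a_N+\sum_{0<i<N}a_i\xi_i^2\lesssim c\,(D+A/D). \tag{2.27}$$

Let $z$ and $\zeta$ be as in (2.25). Apply Lemma 2.3 with $k=0$ and $r=5D$. By (2.26) and (2.27), the right-hand side of (2.12) is $\lesssim\sqrt c\,A+cD^2$. By (2.10), it is therefore $\lesssim\sqrt c\,(P+D^2)$. Our second condition on $c$ is that the resulting bound be at most $(P+D^2)/2$. Then
$$\|x^N-z\|^2+\frac P2+2\sum_{i<N}\frac{\langle\zeta,x^{i+1}-z\rangle}{\mu_i}\le\frac32D^2 . \tag{2.28}$$

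Taking $z=x^*$ and $\zeta=0$ gives $\|x^N-x^*\|\le2D$ and $P\le3D^2$. By (2.10),
$$A\le2c^2D^2+\tfrac{27}4\kappa^2D^2\le7\kappa^2D^2 . \tag{2.29}$$
The right-hand side of (2.27) is now $\lesssim cD$. Our third condition is that $c$ be small enough for this to imply
$$a_N+\sum_{0<i<N}a_i\xi_i^2\le\sqrt c\,D . \tag{2.30}$$
This completes the induction.

All steps are therefore admissible, and (2.28)–(2.30) hold for every $N$. Inequality (2.29) gives (2.24). If the algorithm stops, then $g^k=0$ and $x^k\in S$. Otherwise (2.29), (2.30) and Lemma 2.4 give weak convergence to a solution.

Finally, $\sum_{i<N}\mu_i^2\le\kappa^2A\le7\kappa^4D^2$. By Jensen's inequality,
$$\sum_{i<N}\mu_i^{-1}\ge N^{3/2}\Big(\sum_{i<N}\mu_i^2\Big)^{-1/2}\ge\frac{N^{3/2}}{\sqrt7\,\kappa^2D}.$$
Together with (2.28) and $3\sqrt7/4<2$, this proves (2.25). ■

**Remark.** For any starting point, (2.23) holds once $M$ is large and $\tau$ is small. It involves neither the dimension nor a bound on $\|\nabla F\|$. The solution set may be unbounded, and the Jacobian may be singular everywhere.

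**Remark.** By (2.2) and (2.24), $\sum_k\mu_k^2<\infty$. Thus the time steps $1/\mu_k$ tend to infinity, however degenerate the problem is.

We next consider the local rate. Results of this type are known under error bounds; see [18] for the projection method and [9] for proximal Newton iterations. We include the short argument to show that the parameters which give global convergence also give superlinear convergence.

**Theorem 2.2** *Let Algorithm 2.1 generate an infinite bounded sequence such that $g^k\to0$ and (2.6) holds at every step. This is the case for any infinite sequence under the hypotheses of Theorem 2.1. Suppose that*
$$\operatorname{dist}(x^k,S)=O(\|g^k\|^q)\quad\text{for some }q\in(1/2,1].$$
*Then $\{x^k\}$ converges strongly to some $\bar x\in S$, and*
$$\|g^{k+1}\|=O(\|g^k\|^{q+1/2}),\qquad \|x^k-\bar x\|=O(\|g^k\|^q).$$
*If $B=0$ and $q=1$, then $\|x^{k+1}-\bar x\|=O(\|x^k-\bar x\|^{3/2})$.*

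**Proof.** Normalize to $M=1$. Let $z^k$ be the projection of $x^k$ onto the closed convex set $S$, and put $\delta_k=\|x^k-z^k\|$. Let $\sigma$ bound $\|\nabla^2F\|$ on a ball containing all $x^k$ and $z^k$.

By (2.1) and monotonicity of $B$,
$$\langle F(x^k)+J_kd^k-F(z^k)+\mu_kd^k+e^k,\ x^{k+1}-z^k\rangle\le0 .$$
The vector $F(x^k)+J_kd^k-F(z^k)$ differs from $J_k(x^{k+1}-z^k)$ by at most $\sigma\delta_k^2/2$. Since $J_k$ is positive semidefinite, we get
$$\|x^{k+1}-z^k\|\le\delta_k+\frac{\sigma\delta_k^2}{2\mu_k}+\frac{\|d^k\|}2 .$$
The triangle inequality and $\mu_k\ge\|d^k\|$ now give
$$\|d^k\|^2\le4\delta_k\|d^k\|+\sigma\delta_k^2 .$$
Hence $\|d^k\|\le(4+\sqrt\sigma)\delta_k=O(\|g^k\|^q)$. By (2.7) and (2.9),
$$\|g^{k+1}\|\le\tfrac32\kappa\|g^k\|^{1/2}\|d^k\|=O(\|g^k\|^{q+1/2}).$$

Since $q+1/2>1$, the residuals converge superlinearly, and so $\sum_{i\ge k}\|d^i\|=O(\|g^k\|^q)$. This proves strong convergence and the bound on $\|x^k-\bar x\|$. The limit belongs to $S$ because $\delta_k\to0$. If $B=0$, then $\|g^k\|=O(\|x^k-\bar x\|)$, which gives the last assertion. ■

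It remains to choose $M$ and $\tau$ when $L_1$, $L_2$ and $D$ are unknown. The quantities in Lemma 2.4 can be monitored without additional evaluations of $F$.

**Algorithm 2.2** *Choose $x^0$, $b^0\in B(x^0)$ and $\kappa\ge2$; set $M:=1$.*

**Run.** *Apply Algorithm 2.1 from $(x^0,b^0)$ with $\tau=1/M$. After each new iterate $x^N$, check (2.6) for $i=N-1$, and check that*
$$\|x^N-x^0\|+\sum_{i=0}^Na_i^2+\sum_{0<i<N}a_i\xi_i^2\le M . \tag{2.31}$$

**Restart.** *If either check fails, double $M$ and begin a new run.*

**Theorem 2.3** *Let $F$ be monotone on $\mathcal H$, with $\nabla^2F$ Lipschitz continuous on bounded sets. Let $B$ be maximal monotone, and let $S\neq\emptyset$. Then, for any $x^0$ and $b^0\in B(x^0)$, Algorithm 2.2 restarts only finitely many times. Its last run either stops at a solution or converges weakly to a solution, and the residuals of that run are summable. If that run is infinite and the error bound of Theorem 2.2 holds, then so do the conclusions of Theorem 2.2.*

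**Proof.** Fix $x^*\in S$ and $D>\|x^0-x^*\|$. For all large $M$, condition (2.23) holds with $\tau=1/M$. The proof of Theorem 2.1 then shows that (2.6) holds at every step. By (2.26), (2.29) and (2.30), the left-hand side of (2.31) is at most $4D+7\kappa^2D^2$. Hence no check fails once $M$ is large enough, and there is a last run.

The value of $M$ in that run need not satisfy (2.23). However, if the run is infinite, then (2.6) and (2.31) hold throughout it. All its steps are thus admissible for the ball $\Omega$ of radius $M+5\kappa^2\sqrt M$ about $x^0$, and both series in Lemma 2.4 converge. After normalization, that lemma gives weak convergence to a solution. Finally,
$$\sum_k\|g^k\|=M\sum_ka_k^2\le M^2,$$
so the run also meets the general hypotheses of Theorem 2.2. ■

## 3 CONCLUDING REMARKS

Consider a solvable monotone system whose second derivative is Lipschitz continuous on bounded sets. With a large enough regularization constant and accurate enough linear solves, unit Newton steps alone make the whole sequence converge weakly to a solution. They also attain the classical pointwise and ergodic rates of the extragradient-corrected method, and they converge superlinearly under an error bound of exponent greater than $1/2$. The step-by-step decrease provided by a projection is replaced by a cancellation over blocks of steps.

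The result does not cover merely continuous mappings, for which the method of [16] remains applicable. The proof uses monotonicity of $F$ at auxiliary points that may lie outside the domain of $B$, so monotonicity on that domain alone is not covered either. We have not optimized the constant $c$, and we do not claim that (2.23) is the weakest possible condition.

## References

[1] H.H. Bauschke and P.L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Second edition, Springer, 2017.

[2] H. Brézis and P.-L. Lions. Produits infinis de résolvantes. *Israel Journal of Mathematics*, 29:329–345, 1978.

[3] J.C. Butcher. The effective order of Runge–Kutta methods. In *Conference on the Numerical Solution of Differential Equations*, Lecture Notes in Mathematics 109, pages 133–139. Springer, 1969.

[4] N. Doikov, K. Mishchenko, and Yu. Nesterov. Super-universal regularized Newton method. *SIAM Journal on Optimization*, 34:27–56, 2024.

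[5] N.S. Hoang and A.G. Ramm. The Dynamical Systems Method for solving nonlinear equations with monotone operators. arXiv:0901.4377, 2009.

[6] R. Jiang, A. Kavis, Q. Jin, S. Sanghavi, and A. Mokhtari. Adaptive and optimal second-order optimistic methods for minimax optimization. In *Advances in Neural Information Processing Systems 37*, 2024.

[7] R. Jiang and T. Yoon. Anchored extra-proximal methods: Optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212, 2026.

[8] C.T. Kelley and D.E. Keyes. Convergence analysis of pseudo-transient continuation. *SIAM Journal on Numerical Analysis*, 35:508–523, 1998.

[9] C.-p. Lee and S.J. Wright. Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470, 2026.

[10] T. Lin and M.I. Jordan. Perseus: A simple and optimal high-order method for variational inequalities. *Mathematical Programming*, 209:609–650, 2025.

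[11] K. Mishchenko. Regularized Newton method with global $O(1/k^2)$ convergence. *SIAM Journal on Optimization*, 33:1440–1462, 2023.

[12] R.D.C. Monteiro and B.F. Svaiter. Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. *SIAM Journal on Optimization*, 22:914–935, 2012.

[13] Yu. Nesterov. Cubic regularization of Newton's method for convex problems with constraints. CORE Discussion Paper 2006/39, 2006.

[14] Yu. Nesterov. Superfast second-order methods for unconstrained convex optimization. *Journal of Optimization Theory and Applications*, 191:1–30, 2021.

[15] Yu. Nesterov and B.T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 108:177–205, 2006.

[16] M.V. Solodov and B.F. Svaiter. A globally convergent inexact Newton method for systems of monotone equations. In M. Fukushima and L. Qi, editors, *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pages 355–369. Kluwer, 1998.

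[17] X. Zhang, L. Chen, L. Pan, C. Liu, J. Yang, and J. Zhang. Optimal high-order methods for solving monotone variational inequalities. arXiv:2609.23557, 2026.

[18] G. Zhou and K.C. Toh. Superlinear convergence of a Newton-type algorithm for monotone equations. *Journal of Optimization Theory and Applications*, 125:205–221, 2005.

[19] Accelerated second-order methods for monotone equations under higher-order smoothness. Preprint, arXiv:2612.10213, 2026.
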